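\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Assumed Density Filtering without Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assumed density filtering (ADF) tracks a hidden state by alternating Bayesian updates with moment matching in an exponential family. It includes the Boyen--Koller algorithm and the Gaussian projected filter. Its usual justification is that the exact posterior is close to the family. The available general guarantees, however, either control projection errors at the algorithm's own iterates, which is a form of closure, or grow exponentially with the horizon. We prove long-horizon guarantees from approximability of the exact posterior. Let $\sE_T$ be its expected squared Hellinger distance to the members of the family with leverage at most $\kappa$, summed over $T$ steps. For arbitrary dynamics and observations, with no mixing assumption, the total-variation error of ADF is $O(\sqrt{\sE_T}+\kappa\sE_T)$. The first term is optimal up to a constant, and the second up to a factor $\log\kappa$. A light-tail version covers Gaussian filters for Lipschitz models with dimension-free constants. Under mixing and a compactness condition, ADF forgets any initialization and its error is bounded uniformly in time by the approximation error. The proofs use a truncated reverse Kullback--Leibler divergence that is compatible with both conditioning and moment matching. They also yield guarantees for planning with compressed beliefs.
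\end{abstract}

\section{Introduction}

Sequential inference requires the conditional law of a hidden state given past observations. This law, the filter, is rarely tractable. Assumed density filtering (ADF) keeps a belief in an exponential family, updates it exactly for one step, and returns to the family by matching moments \citep{kushner,opper,minka}. Product families give the algorithm of \citet{bk98} for dynamic Bayesian networks. Gaussian families give the filter that unscented and quadrature Kalman filters approximate \citep{ito}. Learned families give belief compression for partially observed Markov decision processes (POMDPs) \citep{roy}.

In each case the family is chosen because the \emph{exact} filter is thought to be close to it. We call this property approximate realizability. It is weaker than approximate closure, which requires that a Bayesian update keep every member of the family near the family. For instance, the map $(x_1,x_2)\mapsto(x_1,x_1\oplus x_2)$ preserves the uniform product law on two bits, yet it sends another product law to a perfectly correlated one. The distinction matters because ADF updates its own beliefs. After it makes an error, it projects laws about which realizability says nothing.

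Existing analyses therefore leave a basic question open:
\begin{quote}
\emph{If the exact filter stays close to the family, does ADF stay close to the exact filter over long horizons?}
\end{quote}
\citet{bk98} obtain a time-uniform bound, but they assume a bound on the error added by each projection that the algorithm performs. \citet{carrillo} assume only that the exact filter is nearly Gaussian, but they iterate a Lipschitz estimate, so their constant can grow exponentially with the horizon.

We answer the question with nearly matching upper and lower bounds. Without a nondegeneracy condition the answer is no, even for a rapidly mixing chain on two bits. With one, the answer is yes. For product families it is enough that the marginals of the exact filter are bounded away from zero. A Hellinger approximation error of $\delta$ per step then produces a leading-order error of only $\delta\sqrt T$ after $T$ steps, whatever the dynamics.

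The proof rests on the choice of divergence. Write $p$ for the exact filter and $q$ for the ADF belief. Conditioning reduces $\KL(p\|q)$ on average, but moment matching can increase it. Moment matching reduces $\KL(q\|p)$ when $p$ is in the family, but conditioning is only guaranteed to reduce this divergence if the observations are drawn from the predictions of $q$. We weight $q$ by the likelihood ratio of those predictions and truncate the divergence. Both steps can then be controlled under the true law of the data.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We bound the error of ADF by the accumulated approximation error of the exact filter, with no closure or mixing condition (Theorems~\ref{thm:lev} and~\ref{thm:tail}). The approximation error is an average under the true model, and the leading constant is universal.
\item Under the mixing condition of \citet{bk98} and a compactness condition, we prove that ADF forgets its initialization geometrically and is accurate uniformly in time (Theorem~\ref{thm:unif}).
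\item We apply these results to the Boyen--Koller algorithm, the Gaussian projected filter, and planning with compressed beliefs (Section~\ref{sec:app}).
\item We show that both terms of the finite-horizon bound are needed, the second up to a logarithmic factor (Proposition~\ref{prop:lower}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Bounds from local errors.}
\citet{bk98} prove $\E\,\KL(p_t\|q_t)\le\epsilon/\gamma$. Here $\gamma$ is a mixing rate, and $\epsilon$ bounds the increase in divergence from the exact filter caused by projecting the algorithm's updated belief. \citet{bk99} study structural conditions that make factorization errors small. The same division into filter stability and local error underlies the bounds of \citet{legland} and the analysis of block filters for weakly interacting systems by \citet{rebeschini}. \citet{brigo} relate ADF to projection filters and study their local residuals. Our bounds require no estimate of the projection errors along the approximate trajectory.

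\paragraph{Nearly Gaussian filters.}
The closest guarantee under realizability is due to \citet{carrillo}. For models with bounded drift and observation maps, they bound the errors of the Gaussian projected filter and the mean-field ensemble Kalman filter over a fixed horizon. \citet{calvello} treat ensemble Kalman filters for nearly linear models, also over a fixed horizon. For the Gaussian projected filter we obtain a time-uniform bound in the bounded setting, and a polynomial horizon dependence for unbounded Lipschitz models. Their results hold for fixed data and use a weighted total-variation metric. Ours average over the data and measure approximation in Hellinger distance.

\paragraph{Planning with approximate beliefs.}
\citet{mcallester} compare a POMDP with the process generated by simplified beliefs, a device that we also use. Their guarantees, and those for approximate information states \citep{subramanian}, assume uniform one-step accuracy of the approximate process. \citet{hsu} plan by covering the exact reachable beliefs. \citet{roy} fit an exponential family to sampled exact beliefs and then plan by propagating and projecting. Corollary~\ref{cor:plan} connects the quality of such a fit to the value of the resulting policy.

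\paragraph{Information inequalities.}
The forward divergence between two exact filters is a supermartingale \citep{clark}, and their fidelity is a submartingale \citep{rouchon}. Lemma~\ref{lem:filter} is a statement of the same type. For occupancy-ratio estimation, \citet{vdlk} combine data processing with the Pythagorean inequality of \citet{csiszar} to replace completeness by realizability. They show that $\KL(\Pi u\|p)\le\KL(u\|p)+e^{4R}\KL(v\|p)$, where $\Pi$ is the KL projection, $v$ is any member of the family, and $R$ bounds the centered log-densities. We use their pairing of the two inequalities, and Lemma~\ref{lem:proj}(i) is a truncated form of their comparison. The factor $e^{4R}$ is exponential in the number of factors of a product family and infinite for Gaussians. Our finite-horizon bounds avoid it by localization.

\section{Setup and the Predictive Law of ADF}

\subsection{State-space model and algorithm}

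All spaces are standard Borel. Let $X_t\in\sX$ be the hidden state, $Y_t$ the observation, and $H_t=(Y_1,\dots,Y_t)$ the history. Given the past, $(Y_t,X_t)$ is drawn from a kernel $K_t(\cdot\mid H_{t-1},X_{t-1})$. Controlled models are included by recording the action as part of $Y_t$. Write $P$ for the law of this process, $\E$ for its expectation, and $p_t$ for the law of $X_t$ given $H_t$.

If the state has law $q$ before a kernel is applied, let $q^Y$ be the resulting law of the observation, and let $q^y$ be the law of the new state given the observation $y$. Thus $p_t=p_{t-1}^{Y_t}$. We write $qf=\int f\,\dd q$ and $\TV(q,p)=\sup_A|q(A)-p(A)|$. For finite measures, $h^2(q,p)=\int(\sqrt{\dd q}-\sqrt{\dd p})^2$.

Let $\sM$ be a minimal exponential family with densities proportional to $e^{\theta^\top\phi}$ relative to a measure $\mu$, and with open natural parameter space $\Theta$. Let $\sF$ be the span of the constant function and the coordinates of $\phi$. The projection $\Pi u$ of a law $u$ is the member of $\sM$ with $(\Pi u)\phi=u\phi$. Starting from $q_0\in\sM$, ADF computes
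\begin{equation}\label{eq:adf}
u_t=q_{t-1}^{Y_t},\qquad q_t=\Pi u_t .
\end{equation}

ADF defines its own law $Q$ on observation sequences: draw $Y_t\sim q_{t-1}^Y$, apply \eqref{eq:adf}, and repeat. The following condition is assumed throughout.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*,series=acond]
\item\label{a:well} \textit{Well-posedness.} For every $t$, $p_t\ll\mu$ holds $P$-almost surely and $\Pi u_t$ exists $Q$-almost surely.
\end{enumerate}
Every member of $\sM$ is equivalent to $\mu$. By induction, $p_t\ll q_t$ and $P\ll Q$ on each $H_t$, so ADF is also defined $P$-almost surely.

\subsection{Approximation error and filtering error}

Fix a nonempty set $\sV\subseteq\sM$ of comparison laws. It enters only the analysis. Define
\[
\varepsilon_t=\inf_{v\in\sV}h^2(p_t,v),\qquad \sE_T=\sum_{t=1}^T\E\,\varepsilon_t .
\]
These quantities depend on the exact filter and not on the iterates of ADF. If $\Pi p_t\in\sV$, then $\varepsilon_t\le\KL(p_t\|\Pi p_t)$.

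Let $P_t$ be the true law of $(H_t,X_t)$. Let $Q_t$ be the law obtained by drawing $H_t$ from $Q$ and then $X_t$ from $q_t$. We measure accuracy by
\[
\Err_T=\max\Bigl\{\E\max_{t\le T}\TV(q_t,p_t),\ \max_{t\le T}\TV(Q_t,P_t)\Bigr\}.
\]
The first entry assesses ADF as a filter along the whole data path. The second assesses it as a simulator. With the likelihood ratio $w_t=\{(\dd P/\dd Q)(H_t)\}^{-1}$, which lies in $(0,\infty)$ $P$-almost surely,
\begin{equation}\label{eq:joint}
\TV(Q_t,P_t)=\E\,(p_t-w_tq_t)_+(\sX).
\end{equation}

\section{A Divergence for Conditioning and Projection}

\subsection{Truncated KL divergence and the Bayesian update}

For $a\ge1$ and finite measures $q,p$, define
\[
J(f;q,p)=qf-p(e^f-1),\qquad D_a(q\|p)=\sup_{\|f\|_\infty\le a}J(f;q,p).
\]
Without the constraint on $f$, this is the generalized KL divergence. For probability measures, also define
\[
\Psi_a(q,p)=\inf_{w>0}D_a(wq\|p).
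\]

\begin{lemma}[Comparison with standard distances]\label{lem:comp}
For probability measures $q,p$ and $w>0$,
\begin{gather}
\tfrac12h^2(wq,p)\le D_a(wq\|p)\le(2+2a)h^2(wq,p),\label{eq:c1}\\
\max\{\TV(q,p),\,(p-wq)_+(\sX)\}^2\le8D_a(wq\|p),\label{eq:c2}\\
\tfrac14h^2(q,p)\le\Psi_a(q,p)\le\min\{(2+2a)h^2(q,p),\,1-e^{-\KL(q\|p)}\}.\label{eq:c3}
\end{gather}
\end{lemma}

\begin{lemma}[Bayesian update]\label{lem:filter}
Let $p\ll q$ be probability measures, apply any kernel that emits an observation and a new state, and put $\ell=(\dd p^Y/\dd q^Y)^{-1}$. For every $w>0$,
\[
\int D_a\bigl(w\ell(y)q^y\,\|\,p^y\bigr)\,p^Y(\dd y)\le D_a(wq\|p),
\qquad
\int\Psi_a(q^y,p^y)\,p^Y(\dd y)\le\Psi_a(q,p).
\]
\end{lemma}

Both averages use the true predictive law $p^Y$, although the approximate belief is the first argument of the divergence.

\subsection{The moment-matching step}

The next lemma compares the divergence before and after projection. The law $u$ being projected may be far from the family.

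\begin{lemma}[Projection]\label{lem:proj}
Let $u,p$ be probability measures, $q=\Pi u$, $v\in\sM$, and $w>0$. Put $f=\log(w\,\dd q/\dd v)\in\sF$.
\begin{enumerate}[label=(\roman*)]
\item For every $a\ge1$,
\[
D_a(wq\|p)\le D_a(wu\|p)+(2+4a)e^ah^2(p,v)+w(u+q)(|f|-a)_+ .
\]
\item For $s\in(0,1]$, let $g$ be $sf$ clipped to $[-1,1]$. Then
\[
\tfrac18\max\{wq(g^2),v(g^2)\}\le D_1(wu\|p)+26h^2(p,v)+w(u+q)(s|f|-1)_+ .
\]
\end{enumerate}
\end{lemma}

Part (i) is useful when $f$ is small. It says that projection costs only the approximation error of $p$. Part (ii) is useful when $f$ is large. It says that the divergence must already have been large before projection.

\section{Filtering Guarantees for ADF}

\subsection{Finite-horizon bounds without mixing}

In this subsection $q_0=p_0\in\sV$. Other priors are covered by letting the first kernel redraw the state. We begin with bounded features.

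\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*,resume=acond]
\item\label{a:lev} \textit{Bounded leverage.} There is $\kappa<\infty$ such that $\sup_xf(x)^2\le\kappa\,v(f^2)$ for all $f\in\sF$ and $v\in\sV$.
\end{enumerate}
This condition restricts only the comparison laws. For products of $n$ finite factors with marginal probabilities at least $\lambda$, it holds with $\kappa=n/\lambda$.

\begin{theorem}[ADF under approximate realizability]\label{thm:lev}
Under Conditions~\ref{a:well} and~\ref{a:lev}, for every $T\ge1$,
\[
\Err_T\le29\sqrt{\sE_T}+208\,\kappa\,\sE_T .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Let $Z_t=\min\{D_1(w_tq_t\|p_t),1/(8\kappa)\}$. The Bayesian update does not increase this quantity on average, by Lemma~\ref{lem:filter}. Projection increases it by at most $26\varepsilon_t$: use Lemma~\ref{lem:proj}(i) if $\|f\|_\infty\le1$, and Lemma~\ref{lem:proj}(ii) otherwise. A maximal inequality and \eqref{eq:c2} finish the argument. Appendix~\ref{app:finite} gives the details.
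\end{proof}

\paragraph{Horizon dependence.}
If $\E\varepsilon_t\le\delta^2$ for all $t$, the error is $O(\delta\sqrt T+\kappa\delta^2T)$. ADF is therefore accurate up to horizons of order $1/(\kappa\delta^2)$. A bound of the form $C^T\delta$ is informative only up to horizons of order $\log(1/\delta)$.

\paragraph{Unbounded features.}
Gaussian families have infinite leverage. Some tail condition is unavoidable for them, because an event of tiny probability can change a covariance arbitrarily. We use the following one.

\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*,resume=acond]
\item\label{a:tail} \textit{Light tails.} There is $\rho\ge1$ such that, almost surely on the event $\inf_{v\in\sV}h^2(q_{t-1},v)<1/5$, every $f\in\sF$ with $q_t(f^2)\le1$ satisfies $(u_t+q_t)e^{|f|/\rho}\le4$.
\end{enumerate}
The condition does not ask $u_t$ to be close to $\sM$. Section~\ref{sec:gauss} verifies it from the model alone.

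\begin{theorem}[ADF with light-tailed features]\label{thm:tail}
Assume Conditions~\ref{a:well} and~\ref{a:tail}. If $0<\sE_T\le1$, then
\[
\Err_T\le32\sqrt{\sE_T}+1000\,\rho^2\Bigl(6+\log\frac{\rho^4T}{\sE_T}\Bigr)^2\sE_T .
\]
\end{theorem}

\subsection{Time-uniform bounds under mixing}

Over an unbounded horizon, rare observations can move ADF far from the exact filter. A time-uniform bound must show that it recovers, so a local stability argument is not enough.

\begin{enumerate}[label=\textbf{(B\arabic*)},ref=B\arabic*]
\item\label{b:mix} \textit{Mixing.} Each $K_t$ is a composition of three kernels. The first and third are arbitrary and may emit observations. The second, $\Gamma_t$, emits nothing and satisfies $\TV(\Gamma_t(x,\cdot),\Gamma_t(x',\cdot))\le1-\gamma$ for all $x,x'$, where $\gamma>0$.
\item\label{b:comp} \textit{Compactness.} A compact set $\Theta_0\subset\Theta$ contains the parameters of $\sV$ and, almost surely, those of $q_t$ for all $t\ge1$. Also $u_t|\phi|^2\le B$ almost surely, for a constant $B$.
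\end{enumerate}
Condition~\ref{b:mix} uses the mixing rate of \citet{bk98}. It allows observations before or after the transition.

\begin{theorem}[Global stability and time-uniform accuracy]\label{thm:unif}
Assume Conditions~\ref{a:well}, \ref{b:mix}, and~\ref{b:comp}. There are $C<\infty$ and $r\in(0,1)$, depending only on $\sM,\Theta_0,B,\gamma$, such that for every $q_0\in\sM$ and $t\ge1$,
\[
\E\,h^2(q_t,p_t)\le C\Bigl\{r^th^2(q_0,p_0)+\sum_{s=1}^tr^{t-s}\,\E\,\varepsilon_s\Bigr\}.
\]
If $\phi$ is bounded, one may take $r=(1+c\gamma)^{-1}$, with $c>0$ and $C$ independent of $\gamma$.
\end{theorem}

For bounded features, the long-run error is thus $O(\gamma^{-1}\sup_t\E\varepsilon_t)$. This has the form of the Boyen--Koller bound, with the approximation error of the exact filter in place of the error incurred by the algorithm. No threshold on $\gamma$ or on the strength of the observations is imposed.

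\section{Applications to Filtering and Planning}\label{sec:app}

\subsection{The Boyen--Koller algorithm}

Let $X_t=(X_t^1,\dots,X_t^n)$ consist of $n$ finite clusters, and let $\sM$ be the positive product laws. Then $\Pi u$ is the product of the cluster marginals of $u$. Define the conditional total correlation
\[
I_t=\E\,\KL(p_t\|\Pi p_t).
\]
For two clusters, $I_t$ is their mutual information given the observations.

\begin{corollary}[Factored beliefs]\label{cor:bk}
Let $q_0=p_0$ be a product law. Suppose that every marginal of every $p_t$ gives each value probability at least $\lambda>0$. Then
\[
\Err_T\le29\Bigl(\sum_{t=1}^TI_t\Bigr)^{1/2}+\frac{208\,n}{\lambda}\sum_{t=1}^TI_t .
\]
If the marginals of every $u_t$ obey the same lower bound and Condition~\ref{b:mix} holds, then
\[
\sup_t\E\,h^2(q_t,p_t)\le\frac{C(n,\lambda)}{\gamma}\sup_tI_t .
\]
\end{corollary}

The marginal bounds follow from local noise. Suppose that the clusters evolve independently given the previous state, taking each value with probability at least $\lambda_0$. Suppose also that changing one cluster changes the observation likelihood by a factor of at most $L$. Conditioning on the previous state and the other clusters shows that both bounds hold for $t\ge1$ with $\lambda=\lambda_0/L$. The interaction graph is unrestricted.

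\subsection{The Gaussian projected filter}\label{sec:gauss}

Consider the model
\[
S_t=F(S_{t-1})+\xi_t,\qquad O_t=G(S_t)+\zeta_t,
\]
with independent standard Gaussian noises and a nondegenerate Gaussian law for $S_0$. Other nondegenerate noise covariances reduce to this case by a linear change of coordinates. The Gaussian projected filter propagates its belief, matches the mean and covariance of $(S_t,O_t)$, and conditions the resulting Gaussian on $O_t$. Let $\widehat\nu_t$ be its output, and let $\nu_t$ be the law of $S_t$ given $O_1,\dots,O_t$.

This filter is ADF with $X_t=(S_t,O_t)$ and $Y_t=O_{t-1}$, where $O_0$ is an independent standard Gaussian and $q_0=p_0$. Here $p_t$ is the law of $(S_t,O_t)$ given the earlier observations. This is the law that \citet{carrillo} assume to be nearly Gaussian.

\begin{corollary}[Gaussian beliefs]\label{cor:gauss}
\leavevmode
\begin{enumerate}[label=(\alph*)]
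\item Let $F$ and $G$ be $L$-Lipschitz. Let $\sV$ be the nondegenerate Gaussians with covariance at most $\Lambda I$, where $\Lambda\ge1$ and $p_0\in\sV$. Then Theorem~\ref{thm:tail} applies with $\rho=C(1+L)^6\Lambda$ for a universal $C$, and $\max_{t\le T}\E\,\TV(\widehat\nu_t,\nu_t)\le2\,\Err_T$.
\item Let $F$ and $G$ be bounded and measurable. For a constant $C$ depending only on their bounds and the dimensions,
\[
\sup_{t\ge1}\E\,h^2(\widehat\nu_t,\nu_t)\le C\sup_{t\ge1}\E\,h^2(p_t,\Pi p_t).
\]
\end{enumerate}
\end{corollary}

In part (a), the Lipschitz constant may exceed one, and the dimension enters only through $\sE_T$.

\subsection{Planning with compressed beliefs}

Consider a POMDP with horizon $T$ and rewards $r_t(x,a)\in[0,1]$ for $0\le t<T$. Its \emph{projected belief MDP} has state $q_t$. An action $a$ earns $q_tr_t(\cdot,a)$, generates an observation from the prediction of $q_t$, and leads to the next state by \eqref{eq:adf}. Let $V(\pi)$ and $\widehat V(\pi)$ be the values of a history-dependent policy in the POMDP and in this MDP. Let $\sE_T^\pi$ be the approximation error of the exact beliefs when $\pi$ is run in the POMDP.

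\begin{corollary}[Planning]\label{cor:plan}
Assume the conditions of Theorem~\ref{thm:lev} for every policy, and put $b(\pi)=29\sqrt{\sE_T^\pi}+208\kappa\sE_T^\pi$. Then $|V(\pi)-\widehat V(\pi)|\le Tb(\pi)$. If $\widehat\pi$ is optimal in the projected belief MDP, then every policy $\pi$ satisfies
\[
V(\pi)-V(\widehat\pi)\le T\{b(\pi)+b(\widehat\pi)\}.
\]
\end{corollary}

It is thus enough to approximate, on average, the exact beliefs reached by the two policies being compared.

\section{Lower Bounds}

Two small product models show that Theorem~\ref{thm:lev} cannot be substantially improved.

\begin{proposition}[Both terms are needed]\label{prop:lower}
There are universal constants $c,C>0$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $T\ge2$ and $0<\delta\le1/(2\sqrt T)$, there is a model on three bits with $\kappa\le C$, $\varepsilon_t\le\delta^2$ for all $t$, and $\E\,\TV(q_T,p_T)\ge c\delta\sqrt T$.
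\item For every $\kappa\ge8$, there is a model on two bits that satisfies Condition~\ref{a:lev} with this $\kappa$, satisfies Condition~\ref{b:mix} with $\gamma=1/4$, and has $\varepsilon_t\le8/\kappa$ for all $t$. In this model, $\TV(q_t,p_t)\ge1/4$ for all $t\ge C\log\kappa$.
\end{enumerate}
\end{proposition}

In part (a), weak evidence about one bit is stored in a correlation that every projection erases. This shows that the term $\sqrt{\sE_T}$ is sharp at every horizon.

In part (b), projection splits one rare event into two, and the dynamics restore each half to a full copy. The error becomes constant while $\sE_T=O(\kappa^{-1}\log\kappa)$. Hence the coefficient $\kappa$ in Theorem~\ref{thm:lev} cannot be replaced by $o(\kappa/\log\kappa)$. The example also shows that the constant in Theorem~\ref{thm:unif} must depend on $\Theta_0$.

\section{Conclusion}

ADF can be analyzed through the property that motivates its use: the exact filter is close to the chosen family. Under a leverage or tail condition, squared approximation errors add over time, with no need for the family to be closed under Bayesian updates. Under mixing and compactness, old errors are forgotten. Near the boundary of the family, small approximation errors can instead be amplified exponentially.

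\medskip
\noindent\textbf{Limitations.}
The data must come from the model used by the filter, and moments must be computed exactly. The bounds concern the whole state, so they do not give per-coordinate accuracy when the total approximation error is large. The constant in Theorem~\ref{thm:unif} can be exponentially large in the dimension, and we do not know its optimal order. The Gaussian results do not cover the ensemble Kalman filter, whose update is not a moment projection.

\appendix

\bigskip
\noindent Appendix~\ref{app:lemmas} proves the three divergence lemmas. Appendices~\ref{app:finite} and~\ref{app:unif} derive the finite-horizon and time-uniform bounds from them. Appendix~\ref{app:cor} treats the applications, and Appendix~\ref{app:lower} constructs the lower bounds.

\section{Divergence inequalities}\label{app:lemmas}

Let $\psi(b)=e^b-1-b$. We use the elementary bounds $\psi(b)\ge b^2/(2+|b|)$ for all $b$, $\psi(b)\le b^2/2$ for $b\le0$, and $\psi(b)\le b^2$ for $0\le b\le1$.

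If two finite measures have densities $\alpha,\beta$ relative to a common dominating measure, then $D_a$ is the integral of
\[
\max_{|b|\le a}\{\alpha b-\beta(e^b-1)\}\ge0 .
\]
Indeed, the pointwise maximum is attained by the measurable function $\log(\alpha/\beta)$ clipped to $[-a,a]$.

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
For $\alpha,\beta\ge0$, put $x=\sqrt\alpha-\sqrt\beta$. If $|b|\le a$, then
\begin{equation}\label{eq:scalar}
\alpha b-\beta(e^b-1)=bx^2+2bx\sqrt\beta-\beta\psi(b)
\le ax^2+2bx\sqrt\beta-\frac{\beta b^2}{2+a}\le(2+2a)x^2 .
\end{equation}
If $\alpha+\beta>0$, the choice $b=(\alpha-\beta)/(\alpha+\beta)$ lies in $[-1,1]$ and satisfies $\beta\psi(b)\le(\alpha+\beta)b^2/2$. For this choice,
\[
\alpha b-\beta(e^b-1)=(\alpha+\beta)b^2-\beta\psi(b)\ge\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}\ge\frac{x^2}2 .
\]
Integration gives \eqref{eq:c1}.

Let $A=\int\sqrt{\dd q\,\dd p}$. Then $h^2(wq,p)=w+1-2\sqrt wA\ge1-A^2$. The last quantity is at least $\TV(q,p)^2$ and at least $h^2(q,p)/2$. Moreover, $(\beta-\alpha)_+\le2\sqrt\beta\,|x|$, so Cauchy--Schwarz gives $(p-wq)_+(\sX)\le2h(wq,p)$. Together with \eqref{eq:c1}, these facts prove \eqref{eq:c2} and the lower bound in \eqref{eq:c3}.

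Taking $w=1$ gives the first upper bound in \eqref{eq:c3}. Removing the constraint on the test function gives
\[
D_a(wq\|p)\le w\KL(q\|p)+w\log w-w+1 .
\]
If $\KL(q\|p)$ is finite, take $w=e^{-\KL(q\|p)}$ to obtain the second upper bound. If it is infinite, let $w\to0$ in $D_a(wq\|p)\le wa+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $K$ be the kernel, and let $f$ be a function of the observation and new state with $|f|\le a$. Then $|Kf|\le a$, and Jensen's inequality gives $J(f;wqK,pK)\le J(Kf;wq,p)$. Hence $D_a(wqK\|pK)\le D_a(wq\|p)$.

Disintegrate the integral form of the left side over $y$. The set $\{\dd p^Y/\dd q^Y>0\}$ contributes the first integral in the lemma, and its complement contributes a nonnegative amount. This proves the first inequality. The second follows from $\Psi_a(q^y,p^y)\le D_a(w\ell(y)q^y\|p^y)$ by taking the infimum over $w$.
\end{proof}

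Lemma~\ref{lem:filter} and \eqref{eq:c3}, with $a=1$, also give
\begin{equation}\label{eq:hell}
\int h^2(q^y,p^y)\,p^Y(\dd y)\le16\,h^2(q,p).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
We identify $p$ and $v$ with their densities relative to a common dominating measure. Note that $wq=e^fv$, and that $qf=uf$ by moment matching.

(i) Let $g$ be $f$ clipped to $[-a,a]$. Take any $f'$ with $|f'|\le a$, and put $\Delta=f'-g$. Where $f>a$ we have $\Delta\le0$, and where $f<-a$ we have $\Delta\ge0$. Thus $(e^f-e^g)\Delta\le0$ everywhere, and
\begin{align*}
J(f';wq,p)-J(g;wq,p)&=\int\{e^fv\Delta-e^gp(e^\Delta-1)\}\\
&\le\int e^g\{v\Delta-p(e^\Delta-1)\}\le(2+4a)e^ah^2(p,v).
\end{align*}
The last step uses \eqref{eq:scalar} with $2a$ in place of $a$. Since $qf=uf$,
\[
J(g;wq,p)=J(g;wu,p)+w(q-u)(g-f)\le D_a(wu\|p)+w(u+q)(|f|-a)_+ .
\]
Combine the two displays and take the supremum over $f'$.

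(ii) At each point, $g$ lies between $0$ and $f$, and $|g|\le1$. Where $f\le0$,
\[
e^fg-e^g+1\ge e^gg-e^g+1=g^2\int_0^1te^{tg}\,\dd t\ge(1-2/e)g^2\ge g^2/4 .
\]
Where $f\ge0$,
\[
e^fg-e^g+1\ge e^f\{g-e^{-g}(e^g-1)\}=e^f\psi(-g)\ge e^fg^2/4 .
\]
Therefore $J(g;wq,v)\ge S/4$, where $S=\max\{wq(g^2),v(g^2)\}$.

Write $p-v=2\sqrt v(\sqrt p-\sqrt v)+(\sqrt p-\sqrt v)^2$ and $h=h(p,v)$. Since $|e^g-1|\le(e-1)|g|$, Cauchy--Schwarz gives
\[
|(p-v)(e^g-1)|\le2(e-1)h\sqrt S+(e-1)h^2\le S/8+26h^2 .
\]
It follows that $J(g;wq,p)\ge S/8-26h^2$. Finally, moment matching gives
\[
J(g;wq,p)=J(g;wu,p)+w(q-u)(g-sf)\le D_1(wu\|p)+w(u+q)(s|f|-1)_+ .\qedhere
\]
\end{proof}

\section{Finite-horizon bounds}\label{app:finite}

For a level $\tau>0$, define
\[
Z_t=\min\{D_1(w_tq_t\|p_t),\tau\},\qquad \widetilde Z_t=\min\{D_1(w_tu_t\|p_t),\tau\}.
\]
We have $Z_0=0$. By the chain rule for likelihood ratios, $w_t=w_{t-1}\ell(Y_t)$, with $\ell$ as in Lemma~\ref{lem:filter} for the pair $(q_{t-1},p_{t-1})$. That lemma and the concavity of $x\mapsto\min\{x,\tau\}$ give
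\begin{equation}\label{eq:super}
\E[\widetilde Z_t\mid H_{t-1}]\le Z_{t-1}.
\end{equation}

\begin{lemma}[From drift to filtering error]\label{lem:stop}
Suppose $\E[Z_t\mid H_{t-1}]\le Z_{t-1}+e_t$, where $e_t\ge0$ is a function of $H_{t-1}$ and $\sum_{t=1}^T\E e_t\le A$. Then $\Err_T\le\sqrt{32A}+A/\tau$.
\end{lemma}

\begin{proof}
The process $Z_t-\sum_{s\le t}e_s$ is a supermartingale. Let $Z^*=\max_{t\le T}Z_t$. Stopping when $Z_t$ first reaches $x>0$, or at time $T$, gives $P(Z^*\ge x)\le A/x$. Hence
\[
\E\sqrt{Z^*}\le\int_0^\infty\min\{1,A/x^2\}\,\dd x=2\sqrt A .
\]
By \eqref{eq:c2}, for every $t\le T$, both $\TV(q_t,p_t)$ and $(p_t-w_tq_t)_+(\sX)$ are at most $\sqrt{8Z^*}+\mathbf 1\{Z^*=\tau\}$. Take expectations and use \eqref{eq:joint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
Let $\tau=1/(8\kappa)$. Fix a history and $v\in\sV$, and apply Lemma~\ref{lem:proj} to $(u_t,p_t,w_t)$.

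If $\|f\|_\infty\le1$, part (i) with $a=1$ has no tail term and gives $Z_t\le\widetilde Z_t+6e\,h^2(p_t,v)$. Otherwise take $s=1/\|f\|_\infty$ in part (ii). The tail term again vanishes. The function $g=sf$ belongs to $\sF$ and has $\|g\|_\infty=1$, so $v(g^2)\ge1/\kappa$. Therefore
\[
Z_t\le\tau\le D_1(w_tu_t\|p_t)+26h^2(p_t,v).
\]
In both cases $Z_t\le\widetilde Z_t+26h^2(p_t,v)$. Take the infimum over $v$ and use \eqref{eq:super}. Lemma~\ref{lem:stop} then applies with $A=26\sE_T$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Put $b=6+\log(\rho^4T/\sE_T)$, $k=\rho^2b^2$, and $\tau=1/(32k)$. Then $\tau\le1/128$ and $Te^{-b}\le\sE_T$. The function $x^2e^{-x}$ decreases on $[2,\infty)$, and $b\ge6+4\log\rho$. Since $6+4\log\rho\le6\rho$,
\begin{equation}\label{eq:b}
4\rho^2b^2e^{-b}\le144e^{-6}\le1/2 .
\end{equation}

Consider the event $\Omega_t=\{Z_{t-1}<\tau,\ \varepsilon_{t-1}\le1/32\}$, which is determined by $H_{t-1}$. Off this event, $Z_t\le\tau\le Z_{t-1}+\varepsilon_{t-1}$. On it, \eqref{eq:c3} gives $h^2(q_{t-1},p_{t-1})\le1/32$. Hence $\inf_{v\in\sV}h^2(q_{t-1},v)\le1/8$, and Condition~\ref{a:tail} applies. We claim that, on $\Omega_t$,
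\begin{equation}\label{eq:claim}
Z_t\le\widetilde Z_t+26\varepsilon_t+4e^{-b}.
\end{equation}

This is immediate if $\widetilde Z_t=\tau$. Otherwise \eqref{eq:c1} gives $(\sqrt{w_t}-1)^2\le h^2(w_tu_t,p_t)\le2\tau$, so $w_t\in[1/2,2]$. Fix $v\in\sV$, let $f$ be as in Lemma~\ref{lem:proj}, and set
\[
s=\min\{1,(k\,q_t(f^2))^{-1/2}\},\qquad \bar f=\sqrt k\,sf .
\]
Then $q_t(\bar f^2)\le1$. Using $x_+\le e^x$ and Condition~\ref{a:tail},
\[
w_t(u_t+q_t)(s|f|-1)_+=\frac{w_t}b(u_t+q_t)(|\bar f|/\rho-b)_+\le4e^{-b}.
\]
If $s=1$, Lemma~\ref{lem:proj}(i) gives $Z_t\le\widetilde Z_t+26h^2(p_t,v)+4e^{-b}$.

If $s<1$, then $q_t(\bar f^2)=1$. Condition~\ref{a:tail} and \eqref{eq:b} give
\[
q_t(\bar f^2\mathbf 1\{|\bar f|>\rho b\})\le\rho^2b^2e^{-b}\,q_te^{|\bar f|/\rho}\le1/2 .
\]
The function $g$ in Lemma~\ref{lem:proj}(ii) equals $\bar f/\sqrt k$ on $\{|\bar f|\le\rho b\}$, so $w_tq_t(g^2)\ge1/(4k)$. That lemma gives $\tau\le\widetilde Z_t+26h^2(p_t,v)+4e^{-b}$. Taking the infimum over $v$ proves \eqref{eq:claim}.

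Since $\varepsilon_0=0$, Lemma~\ref{lem:stop} applies with $e_t=\varepsilon_{t-1}+26\E[\varepsilon_t\mid H_{t-1}]+4e^{-b}$ and $A=31\sE_T$. It gives $\Err_T\le\sqrt{992\sE_T}+992k\sE_T$.
\end{proof}

\section{Time-uniform bound}\label{app:unif}

We use the following contraction theorem \citep{dlm}. Suppose that a Markov kernel $\Gamma$ satisfies $\TV(\Gamma(x,\cdot),\Gamma(x',\cdot))\le1-\gamma$ for all $x,x'$. Then every $f$-divergence $I$, generated by a convex function vanishing at $1$, satisfies $I(q\Gamma,p\Gamma)\le(1-\gamma)I(q,p)$ for all probability measures $q,p$.

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Constants $c,C$ depend only on $\sM,\Theta_0,B$, and $C_a$ may also depend on $a$. We may replace $\Theta_0$ by its convex hull, which is a compact subset of $\Theta$.

\emph{Step 1: consequences of compactness.}
Fix $t\ge1$, a history, and $v\in\sV$. Let $\theta,\theta'$ be the parameters of $q_t,v$. The log-partition function is smooth and strongly convex on $\Theta_0$. By moment matching and Cauchy--Schwarz,
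\[
|\theta-\theta'|\le C|(q_t-v)\phi|=C|(u_t-v)\phi|\le Ch(u_t,v).
\]
Also $|\log(\dd q_t/\dd v)|\le C|\theta-\theta'|(1+|\phi|)$ and $h^2(q_t,v)\le\KL(q_t\|v)\le C|\theta-\theta'|^2$. Consequently, $\KL(q_t\|v)\le R$ for a constant $R$, and
\begin{equation}\label{eq:compact}
(u_t+q_t)\Bigl(\log\frac{\dd q_t}{\dd v}\Bigr)^2+h^2(q_t,p_t)\le C\{h^2(u_t,p_t)+h^2(p_t,v)\}.
\end{equation}

Put $\beta=e^{-R}/4$ and $d_a(w)=\max_{|b|\le a}(wb-e^b+1)$. The function $d_a$ is convex, is minimized at $1$, and equals $w\log w-w+1$ when $|\log w|\le a$. Choose $w_*\in(0,1/e)$ with $w_*\log w_*-w_*+1>1-\beta$, and let $a\ge2\log(1/w_*)$.

Constant test functions show that $D_a(wq\|p)\ge d_a(w)$ for probability measures $q,p$. Since $d_a(w_*)>1-\beta$ and $d_a(e)=1$,
\begin{equation}\label{eq:wrange}
D_a(wq\|p)<1-\beta\quad\Longrightarrow\quad w\in[w_*,e]\quad\Longrightarrow\quad|\log w|\le a/2\le a-1 .
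\end{equation}

\emph{Step 2: projection.}
We show that
\begin{equation}\label{eq:step2}
\Psi_a(q_t,p_t)\le\min\{\Psi_a(u_t,p_t),1-2\beta\}+\frac Ca h^2(u_t,p_t)+C_a\varepsilon_t .
\end{equation}
Replacing $v$ by $p_t$ changes $J(f;wq_t,v)$ by at most $2e^ah(p_t,v)$ when $|f|\le a$. By \eqref{eq:c3},
\[
\Psi_a(q_t,p_t)\le1-4\beta+2e^ah(p_t,v)\le1-2\beta+C_ah^2(p_t,v).
\]
This settles the case $\Psi_a(u_t,p_t)\ge1-2\beta$.

In the other case, take any $w$ with $D_a(wu_t\|p_t)<1-2\beta$. By \eqref{eq:wrange}, the function $f$ of Lemma~\ref{lem:proj} satisfies
\[
(|f|-a)_+\le\Bigl(\Bigl|\log\frac{\dd q_t}{\dd v}\Bigr|-\frac a2\Bigr)_+\le\frac1{2a}\Bigl(\log\frac{\dd q_t}{\dd v}\Bigr)^2 .
\]
Apply Lemma~\ref{lem:proj}(i), use $w\le e$ and \eqref{eq:compact}, and take infima over $w$ and $v$. This proves \eqref{eq:step2}.

If $\phi$ is bounded, the middle expression in the last display vanishes once $a$ exceeds a constant. The term $(C/a)h^2(u_t,p_t)$ is then absent from \eqref{eq:step2}.

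\emph{Step 3: mixing.}
We show that all probability measures $q,p$ satisfy
\begin{equation}\label{eq:step3}
\min\{\Psi_a(q\Gamma_t,p\Gamma_t),1-2\beta\}\le\Psi_a(q,p)-c\gamma h^2(q,p).
\end{equation}
If $\Psi_a(q,p)\ge1-\beta$, this holds for $c\le\beta/2$, because $h^2\le2$.

Otherwise take any $w$ with $D_a(wq\|p)<1-\beta$. The quantity $I(q,p)=D_a(wq\|p)-d_a(w)$ is the $f$-divergence generated by $x\mapsto d_a(wx)-d_a(w)$. By \eqref{eq:wrange}, the test functions $\log w+g$ with $|g|\le1$ are admissible in $D_a$, and
\[
J(\log w+g;wq,p)=d_a(w)+wJ(g;q,p).
\]
Hence $I(q,p)\ge wD_1(q\|p)\ge w_*h^2(q,p)/2$. The contraction theorem now gives
\[
\Psi_a(q\Gamma_t,p\Gamma_t)\le d_a(w)+(1-\gamma)I(q,p)\le D_a(wq\|p)-\gamma w_*h^2(q,p)/2 .
\]
Taking the infimum over $w$ proves \eqref{eq:step3}.

\emph{Step 4: recursion.}
Let $(q',p')$ be the beliefs obtained from $(q_{t-1},p_{t-1})$ after the first kernel in Condition~\ref{b:mix} and its observation. Write $z_t=\E\Psi_a(q_t,p_t)$. Apply Lemma~\ref{lem:filter} to the first kernel and \eqref{eq:step3} to the second. For the third, apply Lemma~\ref{lem:filter} and Jensen's inequality. This yields
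\[
\E\min\{\Psi_a(u_t,p_t),1-2\beta\}\le z_{t-1}-c\gamma\,\E h^2(q',p').
\]
By \eqref{eq:hell}, $\E h^2(u_t,p_t)\le16\,\E h^2(q',p')$. After decreasing $c$, \eqref{eq:step2} therefore gives
\[
z_t\le z_{t-1}-(c\gamma-C/a)\,\E h^2(u_t,p_t)+C_a\E\varepsilon_t .
\]
Fix $a$ large enough that $C/a\le c\gamma/2$. For bounded $\phi$ the term $C/a$ is absent, and we fix $a$ independently of $\gamma$.

By \eqref{eq:c3} and \eqref{eq:compact}, $z_t\le Ca\{\E h^2(u_t,p_t)+\E\varepsilon_t\}$. Hence, with new constants,
\[
(1+c\gamma/a)z_t\le z_{t-1}+C_a\E\varepsilon_t .
\]
Iterate this inequality, and apply \eqref{eq:c3} at times $0$ and $t$.
\end{proof}

\section{Proofs for the applications}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:bk}]
Let $\sV$ be the product laws with all marginal probabilities at least $\lambda$. Fix $v\in\sV$. Each $f\in\sF$ has the form $f(x)=f_0+\sum_if_i(x_i)$ with $v_if_i=0$, and $v(f^2)=f_0^2+\sum_iv_i(f_i^2)$.

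The value $f_i(x_i)$ is the inner product in $L^2(v_i)$ of $f_i$ with $\mathbf 1_{\{x_i\}}/v_i(x_i)-1$. The latter function has squared norm $1/v_i(x_i)-1$. By Cauchy--Schwarz,
\[
f(x)^2\le\Bigl\{1+\sum_i\bigl(1/v_i(x_i)-1\bigr)\Bigr\}v(f^2)\le\frac n\lambda\,v(f^2).
\]
Since $\Pi p_t\in\sV$, we have $\E\varepsilon_t\le I_t$, and Theorem~\ref{thm:lev} gives the first bound. Under the additional assumptions, $q_t\in\sV$ for all $t$. The features are bounded and the parameters of $\sV$ form a compact set, so Theorem~\ref{thm:unif} gives the second bound.
\end{proof}

For Gaussian beliefs we use the following consequence of Gaussian concentration and the Hanson--Wright inequality of \citet{adamczak}. Let $W$ be a mean-zero, $K$-Lipschitz image of a standard Gaussian vector. For every vector $b$, matrix $A$, and $x>0$, with a universal $c>0$,
\begin{gather*}
\Pr(|b^\top W|\ge x)\le2\exp\Bigl(-\frac{x^2}{2K^2|b|^2}\Bigr),\\
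\Pr(|W^\top AW-\E W^\top AW|\ge x)\le2\exp\Bigl(-c\min\Bigl\{\frac{x^2}{K^4\|A\|_{\rm F}^2},\frac{x}{K^2\|A\|_{\rm op}}\Bigr\}\Bigr).
\end{gather*}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
We first bound the covariance of $(S_t,O_t)$ from below, for any law of $S_{t-1}$ under which it is finite. In part (b), write $L=\sup|G|$.

Given $S_{t-1}$, the standard deviation of $b^\top G(S_t)$ is at most $L|b|$. In part (a) this follows from the Gaussian Poincar\'e inequality, and in part (b) it is immediate. Therefore
\begin{equation}\label{eq:cov}
\mathrm{Var}(a^\top S_t+b^\top O_t)\ge(|a|-L|b|)_+^2+|b|^2\ge\frac{|a|^2+|b|^2}{2+L^2}.
\end{equation}
All $u_t$ have finite second moments and all $p_t$ have Lebesgue densities, so Condition~\ref{a:well} holds.

(a) Two univariate Gaussians whose standard deviations differ by a factor of at least $2$ have $h^2\ge2-2\sqrt{4/5}>1/5$. Apply this to one-dimensional projections. On the event in Condition~\ref{a:tail}, the covariance of $q_{t-1}$ is then at most $4\Lambda I$. The same bound holds after conditioning on $O_{t-1}$.

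It follows that $u_t$ is the image of a standard Gaussian under a map with Lipschitz constant at most $(1+L)(1+4L^2\Lambda)^{1/2}$. Let $W$ be the state, centered and whitened using the common mean and covariance of $u_t$ and $q_t$. By \eqref{eq:cov}, under either law $W$ is a $K$-Lipschitz image of a standard Gaussian, where
\[
K^2=(2+L^2)(1+L)^2(1+4L^2\Lambda)\le C(1+L)^6\Lambda .
\]
Each $f\in\sF$ can be written as $f_0+b^\top W+W^\top AW-\operatorname{tr}A$ with $A$ symmetric, and
\[
q_t(f^2)=f_0^2+|b|^2+2\|A\|_{\rm F}^2 .
\]
If $q_t(f^2)\le1$, the two concentration inequalities give $u_te^{|f|/\rho}\le2$ and $q_te^{|f|/\rho}\le2$ for $\rho=CK^2$. This is Condition~\ref{a:tail}.

Finally, replace the $O_t$-marginal of $q_t$ by that of $p_t$, keeping the conditional law of $S_t$. This moves $q_t$ by at most $\TV(q_t,p_t)$. The triangle inequality gives $\E[\TV(\widehat\nu_t,\nu_t)\mid H_t]\le2\TV(q_t,p_t)$.

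(b) Under both $u_t$ and $p_t$, the state is a standard Gaussian vector plus a uniformly bounded random vector. Its fourth moments are therefore uniformly bounded. By \eqref{eq:cov}, the parameters of $\Pi u_t$ and $\Pi p_t$ lie in a fixed compact subset of $\Theta$. Let $\sV$ be the corresponding set of Gaussians. Then Condition~\ref{b:comp} holds and $\varepsilon_t\le h^2(p_t,\Pi p_t)$.

For Condition~\ref{b:mix}, let the first kernel reveal $O_{t-1}$, let $\Gamma_t$ draw $(S_t,O_t)$, and let the third kernel be the identity. Two rows of $\Gamma_t$ are at distance at most
\[
\sup_{s,s'}\TV\bigl(N(F(s),I),N(F(s'),I)\bigr)<1 .
\]
Theorem~\ref{thm:unif} and \eqref{eq:hell} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plan}]
Fix $\pi$ and record each action in the next observation. Given the history, the action is independent of the hidden state, so conditioning on it leaves either belief unchanged. Hence $Q$ is the law of the history when $\pi$ is run in the projected belief MDP.

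The two expected rewards at time $t$ are the integrals, under $P_t$ and $Q_t$, of the same $[0,1]$-valued function $\int r_t(X_t,a)\,\pi(\dd a\mid H_t)$. Summing over $t$ and applying Theorem~\ref{thm:lev} gives the first claim. The second follows from $\widehat V(\widehat\pi)\ge\widehat V(\pi)$.
\end{proof}

\section{Lower-bound constructions}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
The state is $(S,U_t,V_t)\in\{-1,1\}^3$, with uniform prior. Step $t$ emits $Y_t=U_{t-1}V_{t-1}$, keeps $S$, draws $U_t$ uniformly, and sets $V_t=SU_tN_t$ for a fresh random sign $N_t$. Let $W_t=\sum_{s=2}^tY_s$, and let $\sigma$ be the first time at which $|W_t|\ge1/\delta$. The sign $N_t$ has mean $\delta_t=\delta\mathbf 1\{t<\sigma\}$.

Under a uniform belief, $Y_t$ is independent of $S$, and each new bit has a uniform marginal given $Y_t$. Thus $q_t$ is uniform for all $t$. The exact filter is
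\[
p_t(s,u,v)=\frac{1+m_ts}2\cdot\frac{1+\delta_tsuv}4,\qquad m_t=\tanh\bigl(W_{t\wedge\sigma}\operatorname{artanh}\delta\bigr).
\]
Since $|W_{t\wedge\sigma}|\le1/\delta+1$ and $\delta\le1/2$, all marginal probabilities exceed a universal positive constant. Take $\sV$ to be the product laws with this lower bound. The computation in the proof of Corollary~\ref{cor:bk} gives $\kappa\le C$. Also $\varepsilon_t\le\chi^2(p_t\|\Pi p_t)=\delta_t^2\le\delta^2$.

Given $S$, couple the observations up to time $\sigma$ with independent signs of mean $S\delta$. Let $\overline W$ be the sum of the first $T-1$ of these signs. Then $\delta|W_{T\wedge\sigma}|\ge\min\{1,\delta|\overline W|\}$. We have $\E\overline W^2\ge3(T-1)/4$ and $\E\overline W^4\le C(\E\overline W^2)^2$. The Paley--Zygmund inequality gives $\Pr(|\overline W|\ge c\sqrt T)\ge c$. Since $\delta\sqrt T\le1/2$,
\[
\E\,\TV(q_T,p_T)\ge\tfrac12\E|m_T|\ge\tfrac12\E\tanh\min\{1,\delta|\overline W|\}\ge c'\delta\sqrt T .\qedhere
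\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Put $\eta=2/\kappa\le1/4$. The state lies in $\{0,1\}^2$, and there are no observations. Let $v$ be the product of two Bernoulli$(\eta)$ laws, and take $\sV=\{v\}$ and $p_0=q_0=v$. Condition~\ref{a:lev} holds with constant $2/\eta=\kappa$.

Let $p^*$ put mass $\eta$ on $(1,1)$ and the remaining mass on $(0,0)$. The first step draws the state from $p^*$. Each later step redraws it from $p^*$ with probability $1/4$, and otherwise replaces both bits by their maximum. Condition~\ref{b:mix} holds with $\gamma=1/4$. For $t\ge1$ we have $p_t=p^*$, so
\[
\varepsilon_t\le2\TV(p^*,v)=4\eta(1-\eta)\le8/\kappa .
\]
The ADF belief is a product of two Bernoulli$(m_t)$ laws, where
\[
m_1=\eta,\qquad m_{t+1}=\tfrac34(2m_t-m_t^2)+\tfrac\eta4 .
\]
This map is increasing and preserves $(0,1)$. Its value at $m\le1/2$ is at least $9m/8$. Hence $m_t\ge\min\{1/2,(9/8)^{t-1}\eta\}$. For $t\ge C\log\kappa$, we conclude that $\TV(q_t,p_t)\ge m_t-\eta\ge1/4$.
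\end{proof}

\end{document}
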